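\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tth}{\widetilde{\theta}}
\newcommand{\avg}{\frac{1}{C}\sum_{c=1}^C}

\title{Optimal Estimation of the Variance Bound in Cluster Randomized Controlled Trials with Two-Stage Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a cluster randomized trial with two-stage sampling, the variance of the Horvitz--Thompson estimator has a Fr\'echet--Hoeffding upper bound that depends on unobserved cluster totals. \citet{FR} state a central limit theorem for this design and estimate the bound by substituting estimated totals. We improve both results. First, we find the exact range of cluster-size heterogeneity over which asymptotic normality is guaranteed, for every cluster sampling rate. Second, we find the minimax rate for estimating the bound. Suppose $S$ clusters, a fraction $p$ of the population, are sampled, and $n<m$ of the $m$ units in each are observed. Under a moment condition of order above four, the optimal error, multiplied by $S$, is of order
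\[
\frac{1}{\sqrt S}+\frac pn+p\sqrt{\frac{1-n/m}{n\log S}},
\]
whereas substitution can lose $p\sqrt{(1-n/m)/n}$. The rate is attained by an explicit estimator that is conservative in expectation in every finite population and gives asymptotically valid confidence intervals.
\end{abstract}

\section{Introduction}

Field experiments often treat whole schools or villages and then survey only some of their members. From a design-based point of view, such a study has three sources of uncertainty: the clusters that enter it, the clusters that are treated, and the units that are measured. \citet{FR} derive the exact variance of the Horvitz--Thompson (HT) estimator of the average treatment effect (ATE) under all three. One term of that variance is the covariance between the treated and control totals of a cluster, which no experiment reveals.

If the totals of the sampled clusters were observed, this term could be bounded by matching quantiles across arms, as in \citet{AGL}. Call the resulting variance bound $V^H$. Fang and Ridder match the quantiles of \emph{estimated} totals instead. This preserves validity, but it also matches the subsampling errors of the two arms, as if they were correlated. With $n$ units per cluster, the relative excess over $V^H$ can be of order $n^{-1/2}$, however many clusters there are.

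We determine how much of this loss is unavoidable. We construct a conservative estimator whose excess falls to order $1/n$ as the number of clusters grows, and we bound its risk in finite samples. A matching lower bound holds for all estimators, conservative or not, at every cluster size and every pair of sampling fractions. In particular, leaving out a single unit per cluster already costs order $1/n$.

We also sharpen the central limit theorem, Theorem 1 of \citet{FR}. Let a fraction of order $C^{-\beta}$ of the $C$ clusters be sampled, and let $\omega$ be the largest cluster size relative to the average. Their theorem requires fourth moments, $\beta<1/2$ and $\omega=o(C^{(1-2\beta)/3})$. We show that its nondegeneracy condition must be strengthened when $\beta>0$. Once this is done, every $\beta<1$ is allowed, and the exact range is $\omega=o(C^{(1-\beta)/3})$. We obtain the corresponding range for every moment order above two.

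Our normal approximation follows the finite-population literature on experiments \citep{LD,SD} and on two-stage sampling \citep{Oh,CV}. Its sufficiency part is a short application of the combinatorial central limit theorem of \citet{Mo}; see \citet{CF} for error bounds with random arrays. What we add there is the threshold and the example showing that it is exact.

Work on variance bounds goes back to \citet{Ne}. \citet{MG} extend the quantile bound to regression adjustment, and \citet{HMS} and \citet{KR} study admissible quadratic bounds in general designs. For multisite trials, \citet{Ho} points out that quantile bounds require the distribution of the true site means, and gives moment bounds when within-site samples are finite. We know of no earlier result on how accurately the quantile bound can be estimated from subsamples.

The closest precedent for our rate is the work of \citet{TKV} and \citet{VKVK} on binomial mixtures. They obtain the rates $1/n$ and $(n\log S)^{-1/2}$ for estimating the mixing distribution in Wasserstein distance. Here outcomes are real-valued and unbounded, their distribution within each cluster is arbitrary, sampling is without replacement, and the estimator must be conservative. Several of our tools are borrowed. Unbiased estimation of polynomial approximations is due to \citet{LNS} and \citet{CL}. Choosing a transport bound on one fold and evaluating it on another follows \citet{JLS}. The oscillating perturbations in our lower bound come from deconvolution \citep{CH,Fa}.

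Section \ref{sec:set} describes the design, and Section \ref{sec:est} recalls the estimator and its variance. Section \ref{sec:asym} treats asymptotic normality. Section \ref{sec:bound} gives the variance estimator and its optimality, and Section \ref{sec:ex} compares it with existing estimators. Proofs are in the Appendix.

\section{Set up}\label{sec:set}

There are $C$ clusters. Cluster $c$ has $N_c$ units with fixed potential outcomes $Y_{ci}(1)$ and $Y_{ci}(0)$. Write
\[
N=\sum_cN_c,\qquad \bar N=N/C,\qquad \omega_c=N_c/\bar N,\qquad \omega=\max_c\omega_c .
\]
A simple random sample of $S$ clusters is divided completely at random into $S_1\ge2$ treated and $S_0\ge2$ control clusters. In each sampled cluster, independently, a simple random sample of $n_c\ge1$ units is observed. All $N_c$ and $n_c$ are known. Put $p=S/C$, $q=S_1/S$ and $\pi_c=n_c/N_c$.

We work with the rescaled outcomes $y_{ci}(d)=\omega_cY_{ci}(d)$ and their moments
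\[
M_r=\max_{d=0,1}\avg\frac1{N_c}\sum_{i=1}^{N_c}|y_{ci}(d)|^r .
\]
Since $\omega_c/(CN_c)=1/N$,
\begin{equation}\label{eq:Mr}
M_r\le\omega^{r-1}\max_d\frac1N\sum_{c,i}|Y_{ci}(d)|^r .
\end{equation}
The letter $K$ denotes a positive constant that may change from line to line. It depends only on the parameters $r,q_0,\gamma,M$ introduced below.

\section{The HT Estimator and its Variance}\label{sec:est}

\subsection{The estimator}

Let $\theta_c(d)=N_c^{-1}\sum_iy_{ci}(d)$, which is the cluster total divided by $\bar N$. With $\tau_c=\theta_c(1)-\theta_c(0)$, the ATE is $\tau=C^{-1}\sum_c\tau_c$. Let $X_c(d)$ be the mean of $y_{ci}(d)$ over the sampled units, so that $\E X_c(d)=\theta_c(d)$. Let $\bar X_d$ and $s_d^2$ be the sample mean and variance of $X_c(d)$ over the clusters in arm $d$. The HT estimator is $\widehat\tau=\bar X_1-\bar X_0$.

\subsection{The exact variance and its bound}

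Let $\sigma^2(d)$ be the variance of $\theta_c(d)$ across clusters, with divisor $C-1$, and let $v(d)=C^{-1}\sum_c\Var X_c(d)$. By Proposition 1 of \citet{FR}, $\widehat\tau$ is unbiased, with variance
\begin{equation}\label{eq:V}
V=\sum_{d=0}^1\frac{\sigma^2(d)+v(d)}{S_d}-\frac{1}{C-1}\Big(\avg\tau_c^2-\tau^2\Big).
\end{equation}
The Neyman estimator $\widehat V_{\rm N}=s_1^2/S_1+s_0^2/S_0$ is unbiased for the first sum. Given the two marginal distributions of the totals, $C^{-1}\sum_c\tau_c^2$ is smallest when the totals are paired in increasing order. With $\theta_{(1)}(d)\le\dots\le\theta_{(C)}(d)$, this gives $V\le V^H$, where
\begin{equation}\label{eq:VH}
V^H=\sum_{d=0}^1\frac{\sigma^2(d)+v(d)}{S_d}-\frac{W-\tau^2}{C-1},\qquad
W=\avg\big(\theta_{(c)}(1)-\theta_{(c)}(0)\big)^2 .
\end{equation}
This is the bound of \citet{AGL} applied to the true totals, as discussed in Remark 2 of \citet{FR}.

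\section{Asymptotic Analysis}\label{sec:asym}

Consider a sequence of populations and designs with $C\to\infty$, and fix $r>2$.

\begin{assumption}\label{a:mom}
$N^{-1}\sum_{c,i}|Y_{ci}(d)|^r=O(1)$ for $d=0,1$.
\end{assumption}
\begin{assumption}\label{a:q}
$q_0\le q\le1-q_0$ for a constant $q_0>0$.
\end{assumption}

Fang and Ridder take $r=4$. We place no condition on $p$ or on the $\pi_c$. The remaining assumptions are stated in terms of the number of sampled clusters.

\begin{assumption}\label{a:size}
$\omega=o\big(S^{(r-2)/(2r-2)}\big)$.
\end{assumption}
\begin{assumption}\label{a:nd}
$\liminf SV>0$.
\end{assumption}

By \eqref{eq:V} and Cauchy--Schwarz, $SV\ge(1-p)\{\sigma(1)+\sigma(0)\}^2$. Assumption \ref{a:nd} therefore holds if $p$ stays away from one and the dispersion of the totals does not vanish.

\begin{theorem}\label{thm:clt}
(a) Under Assumptions \ref{a:mom} and \ref{a:q}, if
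\begin{equation}\label{eq:clt}
(\omega/S)^{2-2/r}=o(V),
\end{equation}
then $(\widehat\tau-\tau)/\sqrt V\to^d\mathcal N(0,1)$. In particular, this holds under Assumptions \ref{a:mom}--\ref{a:nd}.

(b) Let $S\le C$ be even with $S\to\infty$, and let $L=o(S)$ be positive integers. There are populations satisfying Assumption \ref{a:mom}, with $q=1/2$, all $\pi_c=1$, $\omega/L\to1$ and $V\asymp(\omega/S)^{2-2/r}$, for which $(\widehat\tau-\tau)/\sqrt V$ is not asymptotically normal.
\end{theorem}

Thus $o$ cannot be replaced by $O$ in \eqref{eq:clt}. Taking $L\asymp S^{(r-2)/(2r-2)}$ gives $V\asymp1/S$, so the same is true of Assumption \ref{a:size}. For $r=4$ the exact range is $\omega=o(S^{1/3})$, which is the condition of \citet{SD} when $p=1$.

\begin{remark}
Theorem 1 of \citet{FR} assumes $r=4$, $p^{-1}=O(C^\beta)$ with $\beta<1/2$, and $\omega=o(C^{(1-2\beta)/3})$. For nondegeneracy it asks that $C$ times the variance without subsampling not vanish, which we read as being bounded away from zero. For $\beta=0$ the statement follows from part (a). For $0<\beta<1/2$, take $S\sim C^{1-\beta}$ and $L=\lceil C^{1/3-\beta}\rceil$ in part (b). Then $\liminf CV>0$ and all these hypotheses hold, but normality fails. The normalization by $S$ in Assumption \ref{a:nd} repairs the statement.
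\end{remark}

\section{Estimators of the Variance Bound}\label{sec:bound}

The standard deviation of $X_c(d)$ is of order $\sqrt{(1-\pi_c)/n_c}$. Our aim is to replace it by
\begin{equation}\label{eq:eps}
\eps_c=\frac{\one\{n_c<N_c\}}{n_c}+\sqrt{\frac{1-\pi_c}{n_c\log S}},\qquad \eps=\max_c\eps_c\le2 .
\end{equation}
A single total cannot be estimated this accurately. But $V^H$ depends only on the distribution of the totals, and an estimate of a distribution may have negative weights. We construct a signed distribution function whose \emph{expectation} is the distribution function of a random variable $\tth$, with mean $\theta_c(d)$ and standard deviation of order $\eps_c$. Averaging over clusters then removes the noise in the weights.

\subsection{A signed estimate for one cluster}

Fix $\gamma\in(0,1/4)$ and put $\kappa=(1/4-\gamma)/32$. For a sampled cluster $c$, suppressing $d$, let
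\[
\ell=\min(n_c,N_c-n_c),\qquad h=\big\lfloor\min(\ell/18,\ \kappa\log S)\big\rfloor .
\]
We define statistics $(A,\xi,w,\widehat u)$, using auxiliary random numbers that are independent across clusters.

If $h=0$, set $A=\xi=X_c$, $w=1$ and $\widehat u=(1-\pi_c)\widehat s_c^{\,2}/n_c$. Here $\widehat s_c^{\,2}$ is the sample variance of the observed $y_{ci}$, taken to be $2X_c^2$ if $n_c=1$. If $h\ge1$, proceed in three steps.

\emph{Step 1: independent draws.} Put the sampled units in random order and set aside the first $n_c-\ell$. This leaves $N'=N_c-n_c+\ell$ units, of which $\ell$ are observed. Generate $\ell$ draws $i_1,\dots,i_\ell$ with replacement from these $N'$ units as follows. If $j$ distinct units have been drawn, repeat one of them at random with probability $j/N'$, and otherwise take the next observed unit. Put
\[
Z_j=\frac1{N_c}\Big(\sum_{i\text{ set aside}}y_{ci}+N'y_{ci_j}\Big).
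\]
Given the units set aside, the $Z_j$ are i.i.d.\ with mean $\theta_c$.

\emph{Step 2: blocks.} Form $18h$ disjoint blocks of $b=\lfloor\ell/(18h)\rfloor$ of the $Z_j$, and let $a=N'/(N_c\sqrt b)$. Call the first three block means $B_0,B',B''$. For every other block mean $B$, put $D=(B-B_0)/a$. Let $J\ge0$ be the least integer with $4^J\ge h$. Using $h$ of these other blocks, define
\[
A=B_0+\frac ah\sum D\,\one\{|D|>2^J\}.
\]

\emph{Step 3: coins.} Let $I_0=(0,1]$ and $I_j=(2^{j-1},2^j]$ for $j\ge1$. For each sign $e=\pm1$ and each $j=0,\dots,J$, take $k_j=\lceil h2^{-j/2}\rceil$ unused blocks. For each such block, toss a coin with success probability $2^{-j}eD\,\one\{eD\in I_j\}$. Convert these $k_j$ tosses into a pair $(\zeta_{ej},w_{ej})$ by formula \eqref{eq:coin} of the Appendix. Set
\[
\xi=A+a\sum_{e,j}e\,2^j\zeta_{ej},\qquad w=\prod_{e,j}w_{ej},\qquad
\widehat u=g(A)+w\{g(\xi)-g(A)\},
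\]
where $g(x)=(x-B')(x-B'')$.

In either case, the signed distribution function of the cluster is
\[
\phi(x)=\one\{A\le x\}+w\big(\one\{\xi\le x\}-\one\{A\le x\}\big).
\]

\begin{lemma}\label{lem:signed}
Let $\mu_s=N_c^{-1}\sum_i|y_{ci}(d)|^s$. There is a random variable $\tth$, jointly distributed with $A$, such that, with $\Lambda=S^{31\kappa}$ and $\delta=K\eps\log^{3/2}S$:
\begin{enumerate}
\item[(i)] $\E\phi(x)=\Pr(\tth\le x)$ for all $x$;
\item[(ii)] $\E\tth=\theta_c(d)$ and $\Var\,\tth\le\E\widehat u\le K\eps_c^2(1+\mu_4)$;
\item[(iii)] $|w|\le\Lambda$, $|\xi-A|\le\delta$, $|\tth-A|\le\delta$, and $\E|A|^s\le3^s\mu_s$ for $s\ge1$;
\item[(iv)] $\E\widehat u^2\le K\mu_4+K\eps^2S^{1/2}(1+\mu_4^{1/2})$.
\end{enumerate}
Here $K$ depends only on $\gamma$.
\end{lemma}

\subsection{The variance estimator}

Split each arm at random into two halves, of sizes $\lfloor S_d/2\rfloor$ and $\lceil S_d/2\rceil$. Let $\widehat F_d^{(j)}$ be the average of $\phi$ over half $j$ of arm $d$, and let $\bar u_d$ be the average of $\widehat u$ over arm $d$. With $R=S^\gamma$, define
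\[
\widehat\Delta_d^{(j)}(s,t)=\widehat F^{(j)}_{1-d}(t)-\widehat F_d^{(j)}(s),\qquad
\widehat I=\sum_{j=1}^2\sum_{d=0}^1\ \iint\limits_{-R<t<s<R}\one\{\widehat\Delta_d^{(j)}>0\}\,\widehat\Delta_d^{(3-j)}\,ds\,dt .
\]
One half selects the region of integration and the other supplies the integrand. The integrand is a step function, so $\widehat I$ is a sum of $O(S^2)$ terms. Our estimator is
\begin{equation}\label{eq:Vhat}
\widehat V=\widehat V_{\rm N}-\frac{\widehat W-\widehat\tau^2}{C-1},\qquad \widehat W=\widehat I-\bar u_1-\bar u_0 .
\end{equation}

\begin{theorem}\label{thm:upper}
(a) In every finite population, $\E\widehat V\ge V$.

(b) Under Assumptions \ref{a:mom}--\ref{a:nd} with $r=4$, we have $\widehat V\ge V-o_p(1/S)$, and
\[
\liminf\Pr\Big(|\widehat\tau-\tau|\le z_{1-\alpha/2}\max(\widehat V,0)^{1/2}\Big)\ge1-\alpha .
\]

(c) Let $r\ge4$ and $M\ge1$. Under Assumption \ref{a:q}, every finite population with $M_r\le M$ satisfies
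\[
S\,\E|\widehat V-V^H|\le K\big(S^{-1/2}+p\,\eps+p\,S^{-\gamma(r-2)}\big).
\]
If $r>4$ and $\gamma=1/(2r-4)$, the right side is at most $K(S^{-1/2}+p\,\eps)$.
\end{theorem}

Part (b) gives feasible inference over the entire range $\omega=o(S^{1/3})$. Part (c) allows unequal cluster sizes and arbitrarily small $\pi_c$.

\subsection{Optimality}

\begin{theorem}\label{thm:lower}
Let $r\ge4$ and $M\ge1$, and suppose Assumption \ref{a:q} holds. Let $N_c=m$ and $n_c=n$ for all $c$, where $1\le n\le m$. There is a constant $K$ such that, whenever $S\ge K$, every estimator $\widetilde V$, possibly randomized, satisfies
\[
\sup_{M_r\le M}S\,\E|\widetilde V-V^H|\ \ge\ \frac1K\left(\frac1{\sqrt S}+p\,\frac{\one\{n<m\}}{n}+p\sqrt{\frac{1-n/m}{n\log S}}\right).
\]
This remains true if the supremum is restricted to populations with $V=V^H$.
\end{theorem}

For $r>4$, Theorems \ref{thm:upper} and \ref{thm:lower} determine the minimax risk up to constants, simultaneously in $C$, $S$, $m$ and $n$. They also show that requiring $\E\widetilde V\ge V$ does not change its order. For $r=4$ they match whenever $\eps\ge S^{-2\gamma}$, where $\gamma$ may be any constant below $1/4$.

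The first term of the rate is ordinary sampling error. The second is a failure of identification: it comes from two laws for the clusters that generate exactly the same data. The third is the cost of separating the totals from the subsampling noise. With $n\le m/2$, the second term exceeds the third roughly when $n<\log S$.

\begin{remark}
These are statements about worst-case rates. Our constants are chosen to keep the proofs short, and with them $h\ge1$ only for extremely large $S$. We do not claim that $\widehat V$ is smaller than the estimator of \citet{FR} in every population. However, the minimum of $\widehat V$ and any estimator that is at least $V-o_p(1/S)$ retains the coverage in Theorem \ref{thm:upper}(b).
\end{remark}

\section{An Example}\label{sec:ex}

Fix $2\le n<m$, $p$ and $q$, and draw clusters independently. Let $(\theta_c(1),\theta_c(0))$ be uniform on
\[
\{(-1,-1),\ (0,-1),\ (0,1),\ (1,1)\}.
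\]
Outcomes are constant within each cluster and arm, with one exception: if $\theta_c(1)=0$, then $Y_{ci}(1)=G_{ci}-m^{-1}\sum_jG_{cj}$ for independent standard normal $G_{ci}$. In those clusters $X_c(1)\sim\mathcal N(0,s^2)$, where $s^2=(1-n/m)/n$. The totals are comonotone, so $V=V^H$. Their variances are $1/2$ and $1$, and their covariance is $1/2$.

Each existing estimator in the table below consistently estimates the identified part of $SV$ and replaces this covariance by a bound. As $C\to\infty$, its excess converges in probability to $2p$ times the slack in that bound. Since $X_c(1)$ is symmetric and $X_c(0)$ is a fair sign, the Fang--Ridder covariance bound converges to $\E|X_c(1)|$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline\hline
Estimator & Covariance bound & Limit of $S(\text{estimator}-V^H)$\\
\hline
Neyman & $3/4$ & $p/2$\\
Cauchy--Schwarz & $1/\sqrt2$ & $p(\sqrt2-1)$\\
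Fang--Ridder & $1/2+s/\sqrt{2\pi}$ & $p\sqrt{2/\pi}\,\sqrt{(1-n/m)/n}$\\
\hline
\end{tabular}
\end{center}

When $n/m$ stays away from one, even the best of the three loses order $p/\sqrt n$. By Theorem \ref{thm:upper}(c), the limiting risk of $\widehat V$ is at most $Kp/n$.

\section{Conclusion}

Under fourth moments and a nondegenerate variance, the HT estimator is asymptotically normal as long as the largest relative cluster size is $o(S^{1/3})$, and this range is exact. Valid intervals are available throughout it. Substituting estimated totals into the quantile bound is not rate-optimal: for $n\le m/2$, the subsampling loss can be reduced by a factor of order $\sqrt{\min(n,\log S)}$, and by no more. We leave open the exact rate at $r=4$ when $\eps$ is close to or below $S^{-1/2}$, and the construction of an optimal estimator with practical constants.

\newpage
\appendix
\begin{center}{\large\bf APPENDIX}\end{center}
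\numberwithin{lemma}{section}
\numberwithin{equation}{section}

\section{Proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
(a) By \eqref{eq:Mr} and \eqref{eq:clt}, $\rho:=M_r/(S^{r-1}V^{r/2})\to0$. By Jensen's inequality, the averages over $c$ of $|\theta_c(d)|^r$ and $\E|X_c(d)|^r$ are at most $M_r$.

Let $\bar\tau$ be $\widehat\tau$ with $\theta_c(d)$ in place of $X_c(d)$. Put $T_1=(\bar\tau-\tau)/\sqrt V$ and $T_2=(\widehat\tau-\bar\tau)/\sqrt V$. Given the two arms, $T_2$ has mean zero, so $\Var\,T_1+\Var\,T_2=1$. It suffices to consider subsequences along which $\Var\,T_1\to\lambda\in[0,1]$.

Form a $C\times C$ array whose row $c$ has $S_1$ entries $\theta_c(1)/(S_1\sqrt V)$, then $S_0$ entries $-\theta_c(0)/(S_0\sqrt V)$, and then zeros. Let $(b_{cj})$ be this array centered by rows and columns. Then $T_1$ is distributed as $\sum_cb_{c,\Pi(c)}$ for a uniform permutation $\Pi$. Each centering at most doubles the $\ell_r$ norm, so $C^{-1}\sum|b_{cj}|^r\le K\rho$. If $\lambda>0$, Lemma \ref{lem:motoo} gives $T_1\to^d\mathcal N(0,\lambda)$. If $\lambda=0$, this follows from Chebyshev's inequality.

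Given the arms, $T_2$ is a sum of independent centered terms. The sum of their conditional $r$th absolute moments has expectation at most $K\rho$. The conditional variance of $T_2$ is
\[
\sum_d\ \sum_{c\text{ in arm }d}u_{cd},\qquad u_{cd}=\frac{\Var X_c(d)}{S_d^2V},
\]
and its expectation is at most one and tends to $1-\lambda$. Fix $\eta>0$. The terms with $u_{cd}>\eta$ have total expectation at most $K\eta^{1-r/2}\rho\to0$. By Lemma \ref{lem:srs}, the sum of the other terms has variance at most $2\eta$. Hence the conditional variance tends to $1-\lambda$ in probability.

Lyapunov's theorem, applied conditionally, now gives $\E[e^{itT_2}\mid\text{arms}]\to^pe^{-(1-\lambda)t^2/2}$. Since $T_1$ is determined by the arms, $\E e^{it(T_1+T_2)}\to e^{-t^2/2}$. Finally, Assumption \ref{a:size} says that $(\omega/S)^{2-2/r}=o(1/S)$, which with Assumption \ref{a:nd} gives \eqref{eq:clt}.

(b) Let $k=\lceil C/S\rceil$ clusters have size $L$ and treated outcomes $(S/L)^{1/r}$. Let the others have size one, and let all other outcomes be zero. Since $k\le2C/S$, we have $\bar N\to1$, $\omega/L\to1$, and $N^{-1}\sum|Y_{ci}(1)|^r=kS/N\le2$.

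Let $H$ be the number of these $k$ clusters that are treated. Then
\[
\widehat\tau=\frac2{\bar N}\Big(\frac LS\Big)^{1-1/r}H,\qquad
\Var H=\frac{kS}{2C}\Big(1-\frac S{2C}\Big)\frac{C-k}{C-1}\in\big[\tfrac14-o(1),\,1\big].
\]
This gives the order of $V$. The standardized estimator is supported on a lattice of span at least one, so it cannot converge to a normal law.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:signed}]
If $\ell\ge1$, then $(1-\pi_c)/(n_c\ell)\le n_c^{-2}$ and $\max(h,1)\ge\min(\ell,\log S)/K$. Therefore
\begin{equation}\label{eq:h}
\frac{1-\pi_c}{n_c\max(h,1)}\le K\eps_c^2 ,
\end{equation}
which is also true when $\ell=0$.

For $h=0$, take $\tth=X_c$. Then $\Var X_c\le\E\widehat u\le2(1-\pi_c)\mu_2/n_c$ and $\E\widehat u^2\le4\mu_4$. All claims follow from these bounds, \eqref{eq:h} and Jensen's inequality. From now on let $h\ge1$.

\emph{Counting blocks.} Since $4^J<4h$, and $J=0$ when $h=1$, we have $h2^{-j/2}\ge1$ for $j\le J$. So $k_j\le2h2^{-j/2}$ and $2\sum_jk_j\le14h$. The construction thus uses at most $3+15h\le18h$ blocks. By Lemma \ref{lem:coin}, $|w|\le9^{14h}\le\exp(31h)\le\Lambda$.

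\emph{Moments.} Each $Z_j$ is a convex combination of outcomes of uniformly distributed units. Hence $\E|B|^s\le\mu_s$ for every block mean. Since $|A-B_0|$ is at most an average of terms $|B-B_0|$, we get $\E|A|^s\le3^s\mu_s$.

Put $f=N'/N_c$. We have $\E(Z_j-\theta_c)^4\le16f^4\mu_4$. By conditional independence, $\E(B-\theta_c)^4\le48f^4\mu_4/b^2$, and therefore $\E D^4\le K\mu_4$. Checking the cases $\ell=n_c$ and $\ell=N_c-n_c$ gives $f^2/\ell\le4(1-\pi_c)/n_c$. As $b\ge\ell/(36h)$, \eqref{eq:h} yields
\begin{equation}\label{eq:a}
a\le Kh\eps_c .
\end{equation}

\emph{The variable $\tth$.} Let $\mathcal F$ be generated by the units set aside and $B_0$. Given $\mathcal F$, the variables $A,B',B''$ and the pairs $(\zeta_{ej},w_{ej})$ are independent. The coins of group $(e,j)$ are i.i.d.\ with success probability
\[
x_{ej}=2^{-j}\,\E[eD\,\one\{eD\in I_j\}\mid\mathcal F].
\]
Given $\mathcal F$, let $\widetilde\zeta_{ej}$ have the law in Lemma \ref{lem:coin} for $(k_j,x_{ej})$, independently of one another and of $(A,B',B'')$. Define $\tth=A+a\sum_{e,j}e2^j\widetilde\zeta_{ej}$. Applying that lemma to one group at a time gives
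\begin{equation}\label{eq:transfer}
\E[w\,\psi(A,B',B'',\xi)]=\E\,\psi(A,B',B'',\tth)
\end{equation}
for every measurable $\psi$ that is bounded on bounded sets. This proves (i). By \eqref{eq:a}, both $|\xi-A|$ and $|\tth-A|$ are at most $Ka2^J\le Kh^{3/2}\eps_c$, which completes (iii).

The sets $\pm I_j$ and $\{|x|>2^J\}$ partition $\mathbb R\setminus\{0\}$. Hence $\E[\tth\mid\mathcal F]=B_0+a\E[D\mid\mathcal F]=\theta_c$. Write $D_4=\E[D^4\mid\mathcal F]$. Then $x_{e0}\le1$, and $x_{ej}\le16^{1-j}D_4$ for $j\ge1$. By Lemma \ref{lem:coin},
\begin{align*}
\frac{\Var(\tth\mid\mathcal F)}{a^2}
&\le\frac{D_4}{4^Jh}+K\sum_{e,j}4^j\Big(\frac{x_{ej}}{k_j^2}+\frac1{k_j^4}\Big)\\
&\le\frac{D_4}{h^2}+K\sum_{e,j}\Big(\frac{8^jx_{ej}}{h^2}+\frac{16^j}{h^4}\Big)\le\frac{K(1+D_4)}{h^2}.
\end{align*}
With \eqref{eq:a}, this gives $\Var\,\tth\le K\eps_c^2(1+\mu_4)$. By \eqref{eq:transfer} and conditional independence, $\E\widehat u=\E(\tth-B')(\tth-B'')=\Var\,\tth$. This proves (ii).

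Finally, $\E g(A)^2\le K\mu_4$ and $|g(\xi)-g(A)|\le\delta(\delta+|2A-B'-B''|)$. So
\[
\E\widehat u^2\le K\mu_4+K\Lambda^2\delta^2(\delta^2+\mu_4^{1/2}).
\]
Since $62\kappa<1/2$, we have $\Lambda^2\log^6S\le KS^{1/2}$, and (iv) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Index the variables of Lemma \ref{lem:signed} by $c$ and $d$, and take $\tth_c(1)$ and $\tth_c(0)$ independent. By Lemma \ref{lem:signed}(ii),
\begin{equation}\label{eq:indep}
\avg\E\big(\tth_c(1)-\tth_c(0)\big)^2\le\avg\tau_c^2+\E\bar u_1+\E\bar u_0 .
\end{equation}
All double integrals below are over $-R<t<s<R$.

(a) Condition on the clusters in half $j$ of both arms and on their statistics. Let $\mathcal C$ be the set of all other clusters in the population. The other half of each arm is a simple random sample from $\mathcal C$. By Lemma \ref{lem:signed}(i), the conditional mean of $\widehat\Delta_d^{(3-j)}(s,t)$ is the average over $c\in\mathcal C$ of
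\[
\Pr\big(\tth_c(1-d)\le t\big)-\Pr\big(\tth_c(d)\le s\big)\le\Pr\big(\tth_c(1-d)\le t,\ \tth_c(d)>s\big).
\]
The right side is nonnegative, so it remains an upper bound when the left side is multiplied by $\one\{\widehat\Delta_d^{(j)}>0\}$. Integrate, sum over $d$, and use \eqref{eq:square}. The $j$th term of $\widehat I$ then has conditional mean at most half the average over $\mathcal C$ of $\E(\tth_c(1)-\tth_c(0))^2$.

The set $\mathcal C$ is itself a simple random sample, so $\E\widehat I$ is at most the left side of \eqref{eq:indep}. Thus $\E\widehat W\le C^{-1}\sum_c\tau_c^2$. Since $\E\widehat\tau^2\ge\tau^2$, (a) follows from \eqref{eq:V} and \eqref{eq:Vhat}.

\emph{Bounds used in (b) and (c).} Lemma \ref{lem:srs} applied to $X_c(d)$, together with Cauchy--Schwarz, gives
\[
\E|\bar X_d^2-(\E\bar X_d)^2|+\E|\widehat\tau^2-\tau^2|\le KM_2/\sqrt S .
\]
Applying the lemma also to $X_c(d)^2$, and using $M_2\le M_4^{1/2}$, we obtain
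\begin{equation}\label{eq:ney}
S\,\E|\widehat V_{\rm N}-\E\widehat V_{\rm N}|+\E|\widehat\tau^2-\tau^2|\le K\sqrt{M_4/S}.
\end{equation}
The same lemma and Lemma \ref{lem:signed}(iv) give
\begin{equation}\label{eq:u}
\Var\,\bar u_d\le KM_4/S+K\eps^2(1+M_4^{1/2})/\sqrt S .
\end{equation}

Define
\[
F_d(x)=\avg\Pr(\tth_c(d)\le x),\qquad \Delta_d(s,t)=F_{1-d}(t)-F_d(s),\qquad I=2\sum_d\iint(\Delta_d)_+ .
\]
For fixed $(j,d,s,t)$, abbreviate $\Delta=\Delta_d$, $\widehat\Delta=\widehat\Delta_d^{(j)}$ and $\widehat\Delta'=\widehat\Delta_d^{(3-j)}$. Both estimates have mean $\Delta$. Let $\mathcal E=\one\{\widehat\Delta>0\}\widehat\Delta'-\Delta_+$, so that $\widehat I-I=\sum_{j,d}\iint\mathcal E$.

We always have $|\mathcal E|\le|\widehat\Delta-\Delta|+|\widehat\Delta'-\Delta|$. If $\Delta<0$, we also have
\[
|\mathcal E|\le\one\{|\widehat\Delta-\Delta|>|\Delta|\}\,\big(|\widehat\Delta'-\Delta|+|\Delta|\big).
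\]
If both estimates have variance at most $\sigma^2$, the Chebyshev and Cauchy--Schwarz inequalities therefore give
\begin{equation}\label{eq:E}
\E|\mathcal E|\le2\sigma,\qquad\text{and}\qquad \E|\mathcal E|\le2\sigma^2/|\Delta|\quad\text{if }\Delta<0 .
\end{equation}
This does not require the two halves to be independent.

(b) By \eqref{eq:Mr}, $M_4=o(S)$, so the right sides of \eqref{eq:ney} and \eqref{eq:u} tend to zero. Since $|\phi|\le2\Lambda$, we may take $\sigma=K\Lambda/\sqrt S$ in \eqref{eq:E}. Hence
\[
\E|\widehat I-I|\le KR^2\Lambda S^{-1/2}\le KS^{\gamma-1/4}\to0 .
\]
By Lemma \ref{lem:ot}, $I$ is at most the left side of \eqref{eq:indep}. So $\widehat W\le C^{-1}\sum_c\tau_c^2+o_p(1)$, and $\widehat V\ge V-o_p(1/S)$. Coverage follows from Assumption \ref{a:nd} and Theorem \ref{thm:clt}.

(c) Lemma \ref{lem:signed}(ii) and \eqref{eq:u} give $\E|\bar u_d|\le K(\eps+S^{-1/2})$. In view of \eqref{eq:ney} and $S/(C-1)\le2p$, it remains to prove
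\begin{equation}\label{eq:goal}
|I-W|+\E|\widehat I-I|\le K\big(\eps+S^{-1/2}+R^{2-r}\big).
\end{equation}

\emph{Bias.} Let $F_d^\theta$ be the distribution function of the true totals $\theta_c(d)$. In the notation of Lemma \ref{lem:ot}, $I=\mathcal D(F_1,F_0)^2$. That lemma and Lemma \ref{lem:signed}(ii) give $\mathcal D(F_d,F_d^\theta)\le K\eps$. Since $\mathcal D(F_1^\theta,F_0^\theta)^2\le W\le K$, the triangle inequality yields $|I-\mathcal D(F_1^\theta,F_0^\theta)^2|\le K\eps$. Clipping $x$ and $y$ to $[-R,R]$ reduces $(x-y)^2$ by at most $4R^{2-r}(|x|^r+|y|^r)$. Hence $|I-W|\le K(\eps+R^{2-r})$.

\emph{Sampling error at a point.} Put
\[
H_d(x)=\avg\Pr(A_c(d)\le x),\qquad b_d(x)=\avg\Pr(|A_c(d)-x|\le\delta).
\]
By Lemmas \ref{lem:signed}(iii) and \ref{lem:srs},
\[
|F_d-H_d|\le b_d,\qquad \Var\,\widehat F_d^{(j)}(x)\le\frac KS\{H_d(x)+\Lambda^2b_d(x)\}.
\]
Fix $t<s$ and let $z=\max(|s|,|t|)$, which equals $-t$ or $s$. Write $\Delta_-=\max(-\Delta,0)$. If $z=-t$, Markov's inequality gives $H_{1-d}(t)\le K(1+z)^{-r}$, and
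\[
H_d(s)\le H_{1-d}(t)+b_d(s)+b_{1-d}(t)+\Delta_- .
\]
So \eqref{eq:E} applies with
\[
\sigma^2=\eta^2+\frac{K\Delta_-}S,\qquad
\eta^2=\frac KS\Big[(1+z)^{-r}+\Lambda^2\{b_d(s)+b_{1-d}(t)\}\Big].
\]
If $z=s$, use $1-\phi$ and $1-H_d$ in place of $\phi$ and $H_d$. Then $1-H_d(s)\le K(1+z)^{-r}$, and $1-H_{1-d}(t)$ exceeds it by at most $b_d(s)+b_{1-d}(t)+\Delta_-$. This gives the same $\sigma^2$.

Use the first bound in \eqref{eq:E} when $\Delta_-\le\eta$, and the second when $\Delta_->\eta$. In both cases $\E|\mathcal E|\le2\eta+K/S$.

\emph{Integration.} It follows that
\[
\E|\widehat I-I|\le\frac{KR^2}S+\frac K{\sqrt S}\int_0^Rz(1+z)^{-r/2}\,dz+\frac{KR\Lambda}{\sqrt S}\sum_d\int_{\mathbb R}\sqrt{b_d(x)}\,dx .
\]
The first term is at most $KS^{-1/2}$. The second is at most $KS^{-1/2}$ if $r>4$, and at most $KS^{-1/2}\log S\le KR^{-2}$ if $r=4$. For the third, Cauchy--Schwarz and Lemma \ref{lem:signed}(iii) give
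\[
\Big(\int\sqrt{b_d}\Big)^2\le\pi\int(1+x^2)\,b_d(x)\,dx\le K\delta(1+\delta^2)\le K\eps\log^{9/2}S .
\]
Since $R\Lambda=S^{1/4-\kappa}$, the third term is at most $KS^{-1/4}\sqrt\eps\le K(\eps+S^{-1/2})$. This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We bound the risk below by each of the three terms, using random populations. In all of them $\theta_c(0)$ is a nondecreasing function of $\theta_c(1)$, so $V=V^H$.

\emph{Step 1: the term $S^{-1/2}$.} Form $S$ disjoint groups of $\lfloor C/S\rfloor$ clusters. Give all treated outcomes in a group a common Bernoulli$(1/4)$ value, independently across groups. Set all other outcomes to zero. If $x$ is the fraction of clusters with value one, then
\[
SV=\Big(\frac S{S_1}-p\Big)\frac C{C-1}\,x(1-x),\qquad \frac S{S_1}-p\ge q_0 .
\]
The possible values of $x$ are at least $1/(2S)$ apart. On $\{x\le1/3\}$, the corresponding values of $SV$ are therefore at least $q_0/(6S)$ apart. This event has probability at least $3/4$ for large $S$.

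The data reveal the values of at most $S_1$ groups, so at least $S_0$ remain unobserved. Given the data, each value of $x$ thus has probability at most $K/\sqrt S$. Hence
\[
\Pr\big(x\le1/3,\ S|\widetilde V-V|\le\eta/\sqrt S\big)\le\big(1+12\eta\sqrt S/q_0\big)K/\sqrt S\le1/4
\]
for a small constant $\eta$ and large $S$. The maximal risk is at least $\eta/(2\sqrt S)$. This finishes the proof if $n=m$, so assume $n<m$.

\emph{Step 2: reduction to two laws.} Suppose $P_+$ and $P_-$ are laws for the treated outcomes of one cluster, with the following properties:
\begin{enumerate}
\item[(1)] each outcome has $r$th absolute moment at most $K$;
\item[(2)] $\theta(1)$ has an even density, and $\E\theta(1)^2$ and $\E X(1)^2$ are the same under both laws;
\item[(3)] for any $n$ units, the two laws of their outcomes are within $1/(10S)$ in total variation;
\item[(4)] $\E_-|\theta(1)|-\E_+|\theta(1)|\ge\nu$.
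\end{enumerate}
We claim that the maximal risk is at least $p\nu/K$.

Draw clusters independently from $P_\pm$, and set all control outcomes of cluster $c$ to $\operatorname{sign}\theta_c(1)$. These are fair signs under both laws. Each cluster is observed in at most one arm, so by (3) the two laws of the data are within $1/10$ in total variation. By \eqref{eq:V},
\[
\E_\pm V=\frac{\E X(1)^2}{S_1}+\frac1{S_0}-\frac{\E\theta(1)^2+1-2\E_\pm|\theta(1)|}C .
\]
Now multiply all outcomes by a small constant, so that $\Pr_\pm(M_r>M)\le1/10$ by (1) and Markov's inequality. Then $\Gamma:=S(\E_-V-\E_+V)\ge p\nu/K$. Also $\Var_\pm(SV)\le K/C\le K/S$, by (1), because $SV$ is a linear combination with bounded coefficients of sample variances and means over $C$ independent clusters.

If $\Gamma\sqrt S$ exceeds a large enough constant, then $S|V-\E_\pm V|\le\Gamma/4$ with probability at least $9/10$ under each law. Under one of the two laws, $\widetilde V$ falls on the wrong side of $(\E_+V+\E_-V)/2$ with probability at least $9/20$. Under that law, with probability at least $1/4$, both $M_r\le M$ and $S|\widetilde V-V|\ge\Gamma/4$. The maximal risk is then at least $\Gamma/16$. If $\Gamma\sqrt S$ is below that constant, the claim follows from Step 1.

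\emph{Step 3: a perturbation.} Write $\widehat g(u)=\int e^{iut}g(t)\,dt$. Let $g$ be an even Schwartz probability density with $\widehat g\ge0$ supported in $[-2,2]$, and put $g_\pm(t)=g(t)(1\pm\cos3t)$. The transform of $g(t)\cos3t$ is $\{\widehat g(u-3)+\widehat g(u+3)\}/2$, which vanishes near zero. So $g_\pm$ are even probability densities with the same second moment. From $|t|=\pi^{-1}\int(1-\cos ut)u^{-2}\,du$ we get
\begin{equation}\label{eq:gap}
\int|t|\,(g_--g_+)\,dt=\frac2\pi\int\frac{\widehat g(u-3)}{u^2}\,du\ge\frac2{25\pi}\int\widehat g=\frac4{25}\,g(0).
\end{equation}
Fix an even Schwartz density $\varphi$ with $\widehat\varphi\ge0$ supported in $[-1,1]$. For example, normalize the square of the inverse transform of an even, smooth, nonnegative bump on $[-1/2,1/2]$. Then $\varphi(0)>0$.

\emph{Step 4: the logarithmic term.} Let $s^2=1/n-1/m$ and $\lambda^2=\log S$. Draw $T$ from $\varphi_\pm$ and independent standard normal $G_1,\dots,G_m$ with average $\bar G$. Set
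\[
Y_i(1)=sT/\lambda+G_i-\bar G .
\]
Then $\theta(1)=sT/\lambda$, and $X(1)$ is $\theta(1)$ plus an independent $\mathcal N(0,s^2)$ variable. So (1) and (2) hold, and \eqref{eq:gap} gives (4) with $\nu=s/(K\sqrt{\log S})$.

The deviations of $n$ given outcomes from their mean are independent of that mean, and have the same law under $P_+$ and $P_-$. The distance in (3) therefore equals $\|f\|_1$, where $f$ is $\varphi(t)\cos3t$ convolved with the $\mathcal N(0,\lambda^2)$ density. Its transform is supported in $2\le|u|\le4$, where $|\widehat f|+|\widehat f\,'|\le K(1+\lambda^2)e^{-2\lambda^2}$. By Cauchy--Schwarz and Plancherel,
\[
\|f\|_1\le\Big(\frac12\int|\widehat f|^2+|\widehat f\,'|^2\Big)^{1/2}\le K(1+\log S)S^{-2}.
\]
This gives (3) for large $S$.

\emph{Step 5: the term $1/n$.} Let $z_j=\varphi^{*j}(0)=(2\pi)^{-1}\int\widehat\varphi^{\,j}$, where $\varphi^{*j}$ is the $j$-fold convolution. Since $0\le\widehat\varphi\le1$, we have $\varphi^{*j}\le z_j$ everywhere, and $z_j$ is nonincreasing. By Cauchy--Schwarz it is also log-convex. Hence $1\le z_{n+1}/z_{n+2}\le z_1/z_2$.

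Let $(U_1,\dots,U_{n+1})$ have density
\[
\frac1{z_{n+2}}\,\varphi_\pm(u_1+\dots+u_{n+1})\prod_{j=1}^{n+1}\varphi(u_j).
\]
The transforms of $\varphi$ and $\varphi(t)\cos3t$ have disjoint supports, so integrating out any one coordinate removes the cosine term. Consequently these are probability densities, and any $n$ coordinates have the same law under both signs.

Put $g=\varphi\,\varphi^{*(n+1)}/z_{n+2}$. Each $U_j$ has density $g\le(z_1/z_2)\varphi$, and $T=\sum_jU_j$ has density $g_\pm$. The transform of $g$ is a positive multiple of $\widehat\varphi*\widehat\varphi^{\,n+1}$, so Step 3 applies. Moreover $g(0)\ge\varphi(0)$.

Assign each $U_j$ as the treated outcome of $\lfloor m/(n+1)\rfloor$ units, and give the remaining units outcome zero. Any $n$ units miss at least one $U_j$, so the distance in (3) is zero and $X(1)$ has the same law under both signs. Furthermore,
\[
\theta(1)=\frac{\lfloor m/(n+1)\rfloor}m\,T,\qquad \frac{\lfloor m/(n+1)\rfloor}m\ge\frac1{4n}.
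\]
Thus (1) and (2) hold, and \eqref{eq:gap} gives (4) with $\nu=1/(Kn)$. Applying Step 2 to the laws of Steps 4 and 5, and combining with Step 1, proves the theorem.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}[\citealp{Mo}]\label{lem:motoo}
Let $(b_{cj})$ be a sequence of $C\times C$ arrays with zero row and column sums, and let $\sigma^2=\sum b_{cj}^2/(C-1)>0$. Suppose $(C\sigma^2)^{-1}\sum b_{cj}^2\one\{|b_{cj}|>\eta\sigma\}\to0$ for every $\eta>0$. Then $\sigma^{-1}\sum_cb_{c,\Pi(c)}\to^d\mathcal N(0,1)$ for a uniform permutation $\Pi$.
\end{lemma}

\begin{lemma}\label{lem:srs}
Let $\psi_1,\dots,\psi_C$ be independent. Their mean over an independent simple random sample of $k$ indices has variance at most $(kC)^{-1}\sum_c\E\psi_c^2$.
\end{lemma}

\begin{proof}
With $\bar\psi=C^{-1}\sum_c\E\psi_c$, conditioning on the sample shows that the variance is
\[
\frac1{kC}\sum_c\Big\{\frac{C-k}{C-1}(\E\psi_c-\bar\psi)^2+\Var\,\psi_c\Big\}.\qedhere
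\]
\end{proof}

The next lemma uses Jackson's kernel from approximation theory. For $k\ge1$, define
\[
Q_k(u)=1+2\sum_{j=1}^k\rho_j\cos ju
\]
as follows. For $k\le2$, let $Q_k(u)=1+\cos u$. For $k\ge3$, let $Q_k$ be proportional to $\{\sin(\nu u/2)/\sin(u/2)\}^6$ with $\nu=\lfloor k/3\rfloor+1$, which has degree $3(\nu-1)\le k$. Given $k$ coin tosses, let $i_j$ be the number of successes among the first $j$. Draw $\alpha$ uniformly on $[-\pi,\pi]$, independently, and set
\begin{equation}\label{eq:coin}
\zeta=\frac12\Big(1+\frac{\cos\alpha}{\rho_1}\Big),\qquad
w=1+2\sum_{j=1}^k\rho_j\,t_j\cos j\alpha,\qquad
t_j=(-1)^{j-i_j}\binom{2j}{2i_j}\Big/\binom j{i_j}.
\end{equation}

\begin{lemma}\label{lem:coin}
If the tosses are i.i.d.\ Bernoulli$(x)$, there is a random variable $\widetilde\zeta$ with $\E[w\,\psi(\zeta)]=\E\psi(\widetilde\zeta)$ for all bounded measurable $\psi$. For an absolute constant $K$,
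\[
\E\widetilde\zeta=x,\qquad \Var\,\widetilde\zeta\le K\Big(\frac x{k^2}+\frac1{k^4}\Big),\qquad |\zeta|,|\widetilde\zeta|\le K,\qquad |w|\le9^k .
\]
\end{lemma}

\begin{proof}
Let $U$ have density $Q_k/(2\pi)$ on $[-\pi,\pi]$, so that $\rho_j=\E\cos jU$. For $k\ge3$, the unnormalized kernel is at most $K\min(\nu,1/|u|)^6$, and is at least $\nu^6/K$ on $|u|\le1/\nu$. Hence $\E U^4\le K/k^4$ for all $k$. The coefficient $\rho_1$ equals $1/2$ for $k\le2$. For $k\ge3$ it is positive, since $Q_k$ is a multiple of the cube of a Fej\'er kernel. As $\rho_1\to1$ when $k\to\infty$, we have $\rho_1\ge1/K$.

Write $x=\cos^2(\vartheta/2)$. Taking the real part of $\{\cos(\vartheta/2)+\mathrm i\sin(\vartheta/2)\}^{2j}$ gives
\[
\cos j\vartheta=\sum_{i=0}^j(-1)^{j-i}\binom{2j}{2i}x^i(1-x)^{j-i}=\E t_j .
\]
So $\E[w\mid\alpha]=\{Q_k(\alpha-\vartheta)+Q_k(\alpha+\vartheta)\}/2$. Since $U$ is symmetric, the required identity holds with
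\[
\widetilde\zeta=\frac12\Big(1+\frac{\cos(\vartheta+U)}{\rho_1}\Big).
\]
Its mean is $(1+\cos\vartheta)/2=x$, and
\[
4\rho_1^2\,\Var\,\widetilde\zeta=\cos^2\vartheta\,\Var(\cos U)+\sin^2\vartheta\,\E\sin^2U\le\tfrac14\E U^4+4x\,\E U^2 .
\]
Finally, $|t_j|\le4^j$ gives $|w|\le1+2\sum_{j\le k}4^j\le9^k$.
\end{proof}

The last lemma is a clipped form of a formula of \citet{DA}. Let $[x]$ denote $x$ clipped to $[-R,R]$. For distribution functions $F$ and $G$, let $\mathcal D(F,G)$ be the $L^2(0,1)$ distance between the clipped quantile functions $[F^{-1}]$ and $[G^{-1}]$.

\begin{lemma}\label{lem:ot}
For any random variables $X\sim F$ and $Y\sim G$ on a common probability space,
\[
\mathcal D(F,G)^2=2\iint\limits_{-R<t<s<R}\big\{(G(t)-F(s))_++(F(t)-G(s))_+\big\}\,ds\,dt\ \le\ \E(X-Y)^2 .
\]
\end{lemma}

\begin{proof}
For real $x$ and $y$, computing the area of a triangle gives
\begin{equation}\label{eq:square}
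2\iint\limits_{-R<t<s<R}\big(\one\{y\le t,\,x>s\}+\one\{x\le t,\,y>s\}\big)\,ds\,dt=([x]-[y])^2\le(x-y)^2 .
\end{equation}
Now $\Pr(Y\le t,X>s)\ge(G(t)-F(s))_+$, and likewise with $X$ and $Y$ exchanged. Both are equalities for $(X,Y)=(F^{-1}(U),G^{-1}(U))$ with $U$ uniform on $(0,1)$. Taking expectations in \eqref{eq:square} proves both claims.
\end{proof}

\end{document}
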